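# The Baillon–Haddad Inequality on Riemannian Manifolds and Its Applications to Adaptive Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The co-coercivity, or Baillon–Haddad, inequality bounds the squared change in the gradient of a convex $L$-smooth function by $2L$ times its Bregman divergence. Existing Riemannian versions assume generalized geodesic convexity. We show that on Hadamard manifolds and on complete analytic manifolds, this assumption admits only convex functions of the flat de Rham factor. We then determine what holds under ordinary geodesic convexity. The sharp small-scale constant is an explicit invariant of the curvature. It equals $2$ in flat space and is at least $3$ wherever the curvature is nonzero. It is exactly $3$ on non-flat symmetric spaces and under strictly positive or strictly negative curvature, finite on analytic manifolds, and infinite on some smooth surfaces. On nonpositively curved symmetric spaces, the inequality holds at all distances with a constant depending only on the rank. As an application, the adaptive method RAdaGD keeps its $\mathcal O(1/k)$ rate under ordinary geodesic convexity and local smoothness.

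## 1 Introduction

Consider the problem $\min_{x\in M}f(x)$, where $f$ is a geodesically convex function on a Riemannian manifold $M$. For a geodesic $\gamma:[0,1]\to M$ from $x$ to $y$, put

$$D_\gamma=f(y)-f(x)-\langle \operatorname{Grad}f(x),\gamma'(0)\rangle,\qquad \Delta_\gamma=\Gamma_y^x\operatorname{Grad}f(y)-\operatorname{Grad}f(x),$$

where $\Gamma$ is parallel transport along $\gamma$. A convex $L$-smooth function on $\mathbb R^n$ satisfies

$$\|\Delta_\gamma\|^2\le 2L\,D_\gamma. \tag{1}$$

This inequality is the basis of tight analyses of Euclidean first-order methods (Nesterov, 2004; Taylor et al., 2017). Several adaptive methods use it directly, by estimating $L$ with the ratio $\|\Delta_\gamma\|^2/(2D_\gamma)$ (Li & Lan, 2025; Suh & Ma, 2025).

Park et al. (2026) brought this estimate to manifolds in their method RAdaGD. To bound the ratio, they assume *generalized geodesic convexity*, following Park et al. (2025). The usual comparison estimates do not suffice, because they add a curvature error to (1) and the denominator $D_\gamma$ can be much smaller than that error. Two questions remain:

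(i) Which functions are generalized geodesically convex?

(ii) Does (1), or some replacement for it, follow from ordinary geodesic convexity and smoothness?

Whether (1) itself follows was posed as an open question by Park et al. (2025, §7). We answer both questions.

### 1.1 Contributions

- We classify generalized geodesically convex functions on Hadamard manifolds and complete analytic manifolds (Theorem 3.2). On spheres and hyperbolic spaces they are constant.
- We prove a curvature-corrected form of (1) on every manifold, and show that its small-scale constant is sharp along every geodesic (Theorems 4.3 and 4.4). In particular, (1) fails on every non-flat manifold.
- We evaluate this constant. It never lies strictly between $2$ and $3$. It is finite for analytic metrics, but can be infinite for smooth metrics with arbitrarily small curvature (Theorem 4.5).
- We prove a global Baillon–Haddad theorem on hyperbolic spaces, positive definite matrices and all other Hadamard symmetric spaces (Theorem 4.1).
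- We remove generalized geodesic convexity from the guarantee for RAdaGD without changing the algorithm (Theorem 5.2).

## 2 Preliminaries

Earlier work is discussed in Appendix A. Throughout, $M$ is a smooth, connected, complete Riemannian manifold of dimension at least $2$. It is *Hadamard* if it is simply connected with nonpositive sectional curvature. The open ball of radius $r$ about $x$ is $B(x,r)$.

For open $U\subseteq M$, let $\mathcal F_L(U)$ consist of the $C^1$ functions that are convex, and have $L$-Lipschitz gradient, along every geodesic in $U$. Equivalently, $f$ is locally $C^{1,1}$ and $0\preceq\operatorname{Hess}f\preceq L$ almost everywhere. A function on $M$ is *convex and locally smooth* if on each bounded open set it belongs to some $\mathcal F_L$.

For a geodesic $\gamma:[0,1]\to M$ from $x$ to $y$, we write

$$v=\gamma'(0),\qquad \ell=\|v\|,\qquad g=\operatorname{Grad}f(x).$$

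Tangent spaces along $\gamma$ are identified by parallel transport. The *Jacobi operator* $R_\gamma(t)w=R(w,\gamma'(t))\gamma'(t)$ is symmetric and annihilates $v$. Its sign is chosen so that Jacobi fields satisfy $J''+R_\gamma J=0$.

## 3 Classification of generalized geodesic convexity

Let $N\subseteq M$ be an open set in which any two points are joined by a unique geodesic, depending smoothly on its endpoints.

**Definition 3.1** (Park et al., 2025; 2026). *A function $f\in C^1(N)$ is generalized geodesically convex if, for all $x,y,z\in N$,*

$$f(y)\ge f(x)+\langle\Gamma_x^z\operatorname{Grad}f(x),\log_zy-\log_zx\rangle. \tag{2}$$

By de Rham's theorem, the universal cover of $M$ is a product $\mathbb R^k\times M'$, where $M'$ has no Euclidean factor. The contractible set $N$ lifts to this cover, which gives a projection $\mathrm{pr}:N\to\mathbb R^k$.

**Theorem 3.2.** *Suppose that the metric of $M$ is real analytic, or that $N=M$. A function $f\in C^1(N)$ is generalized geodesically convex if and only if $f=h\circ\mathrm{pr}$ for a convex function $h$ on $\mathrm{pr}(N)$.*

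The proof is in Appendix B. On a sphere or a hyperbolic space, $k=0$, so only constants qualify, however small $N$ is. On positive definite matrices with the affine-invariant metric, the only examples are $\phi(\log\det X)$ with $\phi$ convex. Apart from regularity, the family in Park et al. (2026, Proposition G.2) is therefore exhaustive.

**Remark 3.3.** The theorem concerns Levi-Civita transport. The Wasserstein notion of Ambrosio et al. (2008) uses composition with transport maps instead. That notion, and its use for variational inference in Park et al. (2026), are not affected.

## 4 Co-coercivity under ordinary geodesic convexity

We begin with symmetric spaces, where the result is easiest to state.

**Theorem 4.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $M$ be a Hadamard symmetric space of rank $m$, with sectional curvature at least $-K$.*

*(i) For every $f\in\mathcal F_L(M)$ and every geodesic $\gamma$,*
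$$\|\Delta_\gamma\|^2\le C_0m^2L\,D_\gamma.$$

*(ii) If also $K\ell^2\le c_0$, then*
$$\|\Delta_\gamma\|^2\le\big(3L+C_0K\ell(\|g\|+L\ell)\big)D_\gamma.$$

*(iii) Suppose that $M$ is not flat. For every $\eta>0$, there are arbitrarily short geodesics $\gamma$ and smooth $f\in\mathcal F_1(M)$ with $\|g\|\le\ell$, $D_\gamma>0$ and $\|\Delta_\gamma\|^2\ge(3-\eta)D_\gamma$.*

Appendix C.6 derives this theorem from the general results below.

### 4.1 The sharp inequality on a general manifold

For maps $p,q:[0,1]\to T_xM$, define

$$\langle p,q\rangle_*=\int_0^1(1-t)\langle p(t),q(t)\rangle\,dt,\qquad Q_\gamma(t)=\int_0^tR_\gamma(s)\,ds.$$

**Definition 4.2.** *The co-coercivity constant of a nonconstant geodesic $\gamma$ is*

$$\beta(\gamma)=\max\left\{\frac{\|\int_0^1p\|^2}{\|p\|_*^2}\ :\ p(t)=p_0+Q_\gamma(t)p_1\not\equiv0,\quad p_0,p_1\in T_xM\right\}.$$

This is a finite-dimensional Rayleigh quotient. Constant $p$ give $\beta(\gamma)\ge2$. Multiplying $R_\gamma$ by a nonzero scalar leaves $\beta(\gamma)$ unchanged, so small curvature need not bring it close to $2$.

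**Theorem 4.3.** *For every compact $\mathcal K\subseteq M$ there are $r_0,C>0$ such that the following holds. Let $\gamma$ start at $x\in\mathcal K$ and have length $0<\ell\le r_0$, and let $f\in\mathcal F_L(B(x,4\ell))$. Put*

$$p_f(t)=\Delta_\gamma+\Big(Q_\gamma(t)-\int_0^1Q_\gamma\Big)g,\qquad \Lambda=L+C\ell(\|g\|+L\ell).$$

*Then*

$$\|p_f\|_*^2\le\Lambda D_\gamma,\qquad\text{and hence}\qquad \|\Delta_\gamma\|^2\le\beta(\gamma)\,\Lambda D_\gamma. \tag{3}$$

*If $\operatorname{Grad}f(y)$ is tangent to $\gamma$, then $\|\Delta_\gamma\|^2\le2\Lambda D_\gamma$.*

On a locally symmetric space, $R_\gamma$ is constant in $t$, and

$$\|p_f\|_*^2=\tfrac13\|\Delta_\gamma\|^2+\tfrac1{24}\|2\Delta_\gamma-R_\gamma g\|^2=\tfrac12\|\Delta_\gamma-\tfrac16R_\gamma g\|^2+\tfrac1{36}\|R_\gamma g\|^2. \tag{4}$$

The Euclidean proof of (1) applies convexity along a straight segment from $x$ to an auxiliary point near $y$. On a manifold, this creates an error that is linear in the offset from $y$, which no quadratic term can absorb. In Appendices C.2 and C.3 we use a bent path instead. The cost of bending accounts for the difference between $2$ and $\beta(\gamma)$. The next theorem, proved in Appendix C.4, shows that this cost cannot be avoided.

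**Theorem 4.4.** *For every compact $\mathcal K\subseteq M$ there are $r_0,C>0$ such that the following holds. Let $\gamma$ start at $x\in\mathcal K$, with $0<\ell\le r\le r_0$. There is a smooth $f\in\mathcal F_1(B(x,4r))$ with $\|g\|\le\ell$ and*

$$\|\Delta_\gamma\|^2\ge(1-Cr^2)\,\beta(\gamma)\,D_\gamma>0.$$

*Suppose that $M$ is Hadamard with curvature bounded below, and let $\eta\in(0,1)$. For all sufficiently short $\gamma$ starting in $\mathcal K$, one can take $f\in\mathcal F_1(M)$, with $1-\eta$ in place of $1-Cr^2$.*

The length $\ell$ may be arbitrarily small compared with $r$. These examples therefore do not rely on the boundary of the domain.

### 4.2 Dependence on curvature

For $o\in M$, let $\beta(o)$ be the limit superior of $\beta(\gamma)$ as $\gamma(0)\to o$ and $\ell\to0$. By Theorems 4.3 and 4.4, it is the optimal replacement for the constant $2$ in (1) at small scales near $o$.

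**Theorem 4.5.**

*(i) If $M$ is flat near $o$, then $\beta(o)=2$. Otherwise $\beta(o)\ge3$.*

*(ii) If $M$ is locally symmetric and not flat, or if all sectional curvatures at $o$ are nonzero, then $\beta(o)=3$.*

*(iii) If the metric is real analytic, then $\beta(o)<\infty$.*

*(iv) There are complete, simply connected, smooth surfaces with $\beta(o)=\infty$ at some point. Their curvature can be taken nonnegative or nonpositive, and arbitrarily small in absolute value.*

The proof is in Appendix C.5. Together with Theorem 4.4, part (iv) gives a Hadamard surface of bounded curvature on which no constant makes (1) valid for all of $\mathcal F_1(M)$.

## 5 Applications

We first obtain a counterpart of Park et al. (2026, Proposition 3.4) under ordinary convexity. Proofs for this section are in Appendix D.

**Corollary 5.1.** *Let $f$ be convex and locally smooth on $M$, let $\mathcal K$ be compact, and let $\ell_0>0$. There is $\widehat L<\infty$ such that $\|\Delta_\gamma\|^2\le2\widehat LD_\gamma$ for every geodesic in $\mathcal K$ of length at most $\ell_0$ with $\operatorname{Grad}f(y)$ tangent to $\gamma$. If $\beta$ is finite on $\mathcal K$, in particular if $M$ is analytic, the tangency condition can be dropped.*

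RAdaGD (Park et al., 2026, Algorithm 1) takes $s_0>0$ and positive sequences $A_k,B_k,\tilde B_k$, with $A_{-1}=0$. It performs

$$x_{k+1}=\exp_{x_k}(-s_k\operatorname{Grad}f(x_k)),\qquad L_{k+1}=\frac{\|\Delta_{\gamma_k}\|^2}{2D_{\gamma_k}},$$

$$s_{k+1}=\min\Big\{\frac{A_{k-1}+1}{A_k}s_k,\ \frac{A_k}{\tilde B_{k+1}}s_k,\ \frac{r_k}{L_{k+1}}\Big\}.$$

Here $\gamma_k$ is the step traversed backwards, from $x_{k+1}$ to $x_k$, and we use $0/0=0$ and $1/0=\infty$. The factor $r_k$ equals $A_k/\tilde B_{k+1}$ if $s_kL_{k+1}<1$, and $(A_k/B_k+\tilde B_{k+1}/A_k)^{-1}$ otherwise.

Suppose that the sectional curvature is at least $-K$, with $K\ge0$. Put $\zeta(\rho)=\rho\sqrt K\coth(\rho\sqrt K)$, interpreted as $1$ when $\rho\sqrt K=0$.

**Theorem 5.2.** *Let $f$ be convex and locally smooth on $M$, with minimizer $x_\star$. Put*

$$\bar R^2=d(x_0,x_\star)^2+\big(B_0+\zeta(d(x_0,x_\star))\big)s_0^2\|\operatorname{Grad}f(x_0)\|^2.$$

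*Let $\tilde B_k=B_k+\bar\zeta$ with $\bar\zeta\ge\zeta(\bar R)$. Assume that, for some $r>0$ and all $k\ge0$,*

$$A_{k+1}\le A_k+1,\qquad \tilde B_{k+1}\le A_k,\qquad \frac{A_k}{B_k}+\frac{\tilde B_{k+1}}{A_k}\le\frac1r.$$

*Then*

$$f(x_k)-f(x_\star)\le\frac{\bar R^2}{2A_k}\max\Big\{\frac{A_0}{s_0},\frac{\widehat L}{r}\Big\},$$

*where $\widehat L$ is given by Corollary 5.1 with $\ell_0=\bar R/\sqrt r$ and $\mathcal K=\overline B(x_\star,\bar R+\ell_0)$.*

The choice $B_k=k+1$, $A_k=k+2+\bar\zeta$, $r=1/(3+\bar\zeta)$ gives the last-iterate rate $\mathcal O(1/k)$. This covers Fréchet means on hyperbolic space and on positive definite matrices, which Park et al. (2026, Appendix G.3.2) tested without a guarantee.

## 6 Conclusion

On Hadamard manifolds and complete analytic manifolds, generalized geodesic convexity admits only Euclidean objectives. Under ordinary geodesic convexity, co-coercivity is governed by the curvature invariant $\beta$. Gradient steps retain the constant $2$ at small scales. Analyses that compare arbitrary pairs of points, as momentum methods and performance estimation do, must allow for a constant of at least $3$.

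We have not determined the best global constant in Theorem 4.1(i), or whether it must depend on the rank. Interpolation conditions for more than two points on a fixed manifold also remain open.

# Appendix

## A Prior work and motivation

### A.1 Co-coercivity

Baillon & Haddad (1977) proved $\|\Delta_\gamma\|^2\le L\langle\Delta_\gamma,v\rangle$ in Hilbert space. This symmetrized form extends to manifolds by integrating the Hessian along $\gamma$. Our subject is the stronger form (1), which involves function values (Nesterov, 2004, Theorem 2.1.5).

Drori (2020) showed that (1) can fail on a proper open convex subset of Euclidean space. That failure comes from the boundary and disappears for nearby points in the interior. Criscitiello & Boumal (2023, §8) discuss obstacles to carrying Euclidean convex interpolation over to curved spaces.

The closest results to ours are Park et al. (2025, Proposition 3.8) and its local version, Park et al. (2026, Proposition 3.4). Both derive (1) from Definition 3.1 by the classical auxiliary-point argument, which is also our starting point. The first paper uses (1) for pairs of gradient descent iterates. Our counterexamples concern general pairs of points and do not contradict its convergence theorem.

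### A.2 Rigidity

Affine functions force a complete manifold to split (Innami, 1982). Kristály et al. (2016) showed that several convexity hypotheses used on Hadamard manifolds force flatness. Theorem 3.2 is in the same spirit. Its new step is to show that (2) makes $f\circ\exp$ invariant under affine holonomy, after which classical holonomy theory applies.

## B Deferred proofs for Section 3

We work in the universal cover. The flat component of $\log_zy$ is $\mathrm{pr}(y)-\mathrm{pr}(z)$. For $f=h\circ\mathrm{pr}$, inequality (2) is therefore the gradient inequality for $h$. It remains to show that (2) forces $f$ to factor through $\mathrm{pr}$.

**Step 1: gradients extend to parallel Jacobi fields.** Let $\gamma$ be a geodesic in $N$, and let $E$ be the parallel field with $E(1)=\operatorname{Grad}f(\gamma(1))$. Fix $s\in[0,1)$ and put $z=\gamma(s)$. By (2), the function $\xi\mapsto f(\exp_z\xi)-\langle E,\xi\rangle$ has a local minimum at $\log_z\gamma(1)$. Differentiating there gives

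$$\langle E,J(1)\rangle=(1-s)\langle E,J'(s)\rangle$$

for every Jacobi field with $J(s)=0$.

Let $U$ be the Jacobi field with $U(1)=0$ and $U'(1)=E$. The Wronskian $\langle U',J\rangle-\langle U,J'\rangle$ is constant, so $\langle E,J(1)\rangle=-\langle U(s),J'(s)\rangle$. Since $J'(s)$ is arbitrary, $U(s)=(s-1)E$. The Jacobi equation now gives $R_\gamma E=0$ along $\gamma$.

**Step 2: invariance under rolling.** Define $F(z,W)=f(\exp_zW)$ on the open set $\Omega=\{(z,\log_zy):z,y\in N\}$. Call a curve $(z,W)$ in $TM$ a *rolling curve* if $\nabla_{\dot z}W=-\dot z$.

Along a rolling curve in $\Omega$, the derivative of $F$ is $\langle E,J(1)\rangle$. Here $E$ is the field of Step 1 along $t\mapsto\exp_z(tW)$, and $J$ is the Jacobi field with $J(0)=\dot z$ and $J'(0)=-\dot z$. By Step 1, $\langle E,J\rangle''=0$. Thus $\langle E,J(t)\rangle=(1-t)\langle E,\dot z\rangle$, which vanishes at $t=1$. Hence $F$ is constant along rolling curves in $\Omega$.

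**Step 3: holonomy.** Rolling around loops at $x$ defines the affine holonomy group of $T_xM$. For a complete, simply connected, irreducible manifold of dimension at least $2$, this group contains every translation (Kobayashi & Nomizu, 1963, Chapter IV, §7). Apply this to each de Rham factor of $M'$. Every $(x,W)$ with $W$ tangent to $M'$ can then be reached from $(x,0)$ by a piecewise smooth rolling curve.

If $N=M$, then $\Omega=TM$, so $f(\exp_xW)=f(x)$ for all such $W$.

Suppose instead that $M$ is analytic. On $\Omega$, the $C^1$ function $F$ is annihilated by the vector fields tangent to rolling curves. Differentiating in the sense of distributions shows that it is also annihilated by their iterated Lie brackets. For an analytic distribution, these brackets span the tangent space of each orbit (Nagano, 1966). The orbit of $(x,0)$ contains $\{x\}\times T_xM'$, so $df_x$ vanishes on $T_xM'$.

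In both cases, $f$ is locally constant on the fibers of $\mathrm{pr}$. These fibers are connected, since the geodesic between two points of a fiber stays in that fiber. Thus $f=h\circ\mathrm{pr}$. □

## C Deferred proofs for Section 4

Unless stated otherwise, $C$ and the implicit constants depend only on $M$ and $\mathcal K$, and may increase from line to line. We take $r_0\le1$.

### C.1 Fermi coordinates and a preliminary estimate

Fix $x\in\mathcal K$ and a unit vector $e\in T_xM$. Let $\sigma(s)=\exp_x(se)$, and let $R(s)$ be its Jacobi operator. Fermi coordinates are given by $\Phi(se+n)=\exp_{\sigma(s)}n$ for $n\perp e$.

In these coordinates the metric is $I+O(\|n\|^2)$, and the bilinear Christoffel map $\Xi_z$ vanishes on the axis $\mathbb Re$. Linearizing the geodesic equation $z''+\Xi_z(z',z')=0$ along the axis gives the Jacobi equation. Therefore, for small $Y\in T_xM$,

$$\Xi_{se+Y}=O(\|Y\|),\qquad \Xi_{se+Y}(e,e)=R(s)Y+O(\|Y\|^2). \tag{5}$$

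For $u=f\circ\Phi$, the Riemannian Hessian is the bilinear form

$$H=\nabla^2u-S,\qquad S_z=\langle\nabla u(z),\Xi_z\rangle. \tag{6}$$

On the axis, $\nabla u$ is the Riemannian gradient in a parallel frame.

The field $S$ is continuous. Almost-everywhere bounds on $\nabla^2u-S$ may therefore be integrated along any fixed smooth curve: mollify $u$ and $S$, integrate, and pass to the uniform limits of $u$, $\nabla u$ and $S$. We use this without further comment.

**Lemma C.1.** *Let $f\in\mathcal F_L(U)$, let $\gamma$ be a geodesic in $U$, and put $g(t)=\operatorname{Grad}f(\gamma(t))$. Then*

$$\|g(t)-g(0)\|^2\le LD_\gamma\log\frac1{1-t},\qquad 0\le t<1.$$

*Moreover, $D_{\tilde\gamma}\le D_\gamma$ for every subsegment $\tilde\gamma$ with the same orientation.*

*Proof.* Put $\varphi=f\circ\gamma$. The subsegment $[a,b]$ has Bregman divergence $\int_a^b(b-t)\varphi''\,dt$, which proves the second claim. Difference quotients of $g(t)$ have the form $\bar Hv$ with $0\preceq\bar H\preceq L$. Hence $\|g'\|^2\le L\langle g',v\rangle=L\varphi''$ almost everywhere, and $\|g'\|_*^2\le LD_\gamma$. Cauchy–Schwarz gives the first claim. □

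### C.2 The bent-path estimate

For use in Appendix C.6, we allow an extra Euclidean factor. On $M\times\mathbb R^j$, we define $p_f$ using only the $M$-components of $\Delta_\gamma$ and $g$.

**Lemma C.2.** *There are $r_0,C>0$, independent of $j\ge0$, with the following property. Let $\rho\le r_0$. Let $\gamma$ be a geodesic of $M\times\mathbb R^j$ whose projection to $M$ starts at $x\in\mathcal K$ and has length in $(0,\rho]$. Let $f\in\mathcal F_L(B(x,4\rho)\times\mathbb R^j)$, with the $M$-component of its gradient bounded by $G$. Then every smooth $p:[0,1]\to T_xM$ with $\|p\|_*\le\sqrt2\rho$ satisfies*

$$(1+C\rho^2)D_\gamma\ge\langle p,p_f\rangle_*-\tfrac14\big(L+C\rho(G+L\rho)\big)\|p\|_*^2. \tag{7}$$

*Proof.* Use Fermi coordinates along the projected geodesic and Cartesian coordinates on $\mathbb R^j$. Then $\gamma(t)=tv$, and $\Xi$ involves only $M$-components.

**The path.** Define

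$$w=\int_0^1(1-t)p\,dt,\qquad \omega(t)=\frac1{(1-t)^2}\int_t^1(1-s)p(s)\,ds,$$

$$q=2\omega-p,\qquad Y=(1-t)\omega-w.$$

The function $\omega$ is smooth on $[0,1]$, with $\omega(0)=w$ and $(1-t)\omega'=q$. Consequently,

$$\|p\|_*^2-\|q\|_*^2=-2\int_0^1\big((1-t)^2\|\omega\|^2\big)'\,dt=2\|w\|^2. \tag{8}$$

Since $\omega=(p+q)/2$ and $Y'=(q-p)/2$, this gives $\|\omega\|_*,\|Y'\|_*\le\|p\|_*$. Cauchy–Schwarz gives $(1-t)\|\omega(t)\|\le\|p\|_*/\sqrt2$, so

$$\sup_t\|Y(t)\|\le\sqrt2\|p\|_*\le2\rho.$$

Let $c(t)=tv+Y(t)$ and $a=v-\omega$. Then

$$c(0)=0,\qquad c(1)=v-w,\qquad c'=a+q,\qquad c(1)-c(t)=(1-t)a.$$

The coordinate $2\rho$-neighborhood of the segment $[0,v]$ maps into the domain of $f$, because $1+2\sqrt2<4$. On this neighborhood, $0\preceq H\preceq L'I$ with $L'=(1+C\rho^2)L$, and $\|S\|\le CG\rho$.

**Convexity and smoothness.** Differentiating $u(c)+\langle\nabla u(c),c(1)-c\rangle$ gives

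$$u(v-w)-u(0)-\langle\nabla u(0),v-w\rangle=\int_0^1(1-t)(H+S)_c(a+q,a)\,dt.$$

In the integrand,

$$H(a+q,a)=H(a+\tfrac q2,a+\tfrac q2)-\tfrac14H(q,q)\ge-\tfrac{L'}4\|q\|^2.$$

Along the straight segment from $v$ to $v-w$,

$$u(v-w)\le u(v)-\langle\nabla u(v),w\rangle+\tfrac12(L'+CG\rho)\|w\|^2.$$

Combining these three relations with (8) yields

$$D_\gamma\ge\langle\Delta_\gamma,w\rangle-\tfrac14(L'+CG\rho)\|p\|_*^2+\int_0^1(1-t)S_c(v+Y',v-\omega)\,dt. \tag{9}$$

**The curvature term.** By (5),

$$\Xi_c(v+Y',v-\omega)=R_\gamma Y+O\Big(\rho^2\|Y\|^2+\rho\|Y\|(\|Y'\|+\|\omega\|)+\|Y\|\|Y'\|\|\omega\|\Big).$$

The remainder contributes $O(G\rho\|p\|_*^2)$ to (9).

In the main term, we replace $\nabla u(c)$ by $g$. Lemma C.1 and (6) give

$$\|\nabla u(c(t))-\nabla u(0)\|\le C(L+G\rho)\|Y(t)\|+\sqrt{LD_\gamma/(1-t)}.$$

Since $\|R_\gamma\|\le C\rho^2$, the replacement costs at most $C\rho^2\big(D_\gamma+(L+G)\|p\|_*^2\big)$.

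Finally, $(1-t)Y$ vanishes at both endpoints and has derivative $w-(1-t)p$. Integration by parts gives

$$\langle\Delta_\gamma,w\rangle+\int_0^1(1-t)\langle g,R_\gamma Y\rangle\,dt=\langle\Delta_\gamma,w\rangle+\int_0^1\langle(1-t)p-w,Q_\gamma g\rangle\,dt=\langle p,p_f\rangle_*.$$

Substituting into (9) proves (7). □

### C.3 Proof of Theorem 4.3

Apply Lemma C.2 with $j=0$, $\rho=\ell$ and $G=\|g\|+4L\ell$. Put $\Lambda_0=L+C\ell(G+L\ell)$, with $C$ large enough that

$$\sup_t\|p_f(t)\|\le L\ell+C\ell^2G\le\ell\Lambda_0.$$

Then $p=2p_f/\Lambda_0$ is admissible, and (7) gives $\|p_f\|_*^2\le(1+C\ell^2)\Lambda_0D_\gamma$. Enlarging $C$ proves the first inequality in (3). The second follows because $p_f$ has the form in Definition 4.2 and $\int_0^1p_f=\Delta_\gamma$.

If $\operatorname{Grad}f(y)$ is tangent to $\gamma$, then $R_\gamma g=-R_\gamma\Delta_\gamma$. Hence $\|p_f\|_*\ge(1-C\ell^2)\|\Delta_\gamma\|/\sqrt2$. The last claim follows after decreasing $r_0$ and enlarging $C$. □

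### C.4 Proof of Theorem 4.4

**Local construction.** Choose a maximizer $p=p_0+Q_\gamma p_1$ in Definition 4.2. We may take $p_0,p_1\perp v$. Indeed, the tangential part of $p$ is constant and has quotient $2$, which normal constants also attain.

Use Fermi coordinates $(s,n)$ along $\gamma$, with $s$ the arclength. Define $b$ by

$$b(0)=p_1,\qquad b'(0)=p_0/\ell,\qquad b''(s)=R(s)p_1.$$

Then $\ell b'(t\ell)=p(t)$. A change of variables and Cauchy–Schwarz give

$$b(\ell)-b(0)=\int_0^1p,\qquad \int_0^\ell(\ell-s)\|b'\|^2ds=\|p\|_*^2,\qquad \int_0^\ell(\ell-s)\|b-p_1\|^2ds\le\ell^2\|p\|_*^2. \tag{10}$$

We take

$$u(s,n)=u_0(s,n)+\varepsilon\langle b(s),n\rangle+\varepsilon^2A(s),\qquad u_0=\tfrac12(1+\lambda s^2)\|n\|^2,$$

with $\lambda$, $A$ and $\varepsilon$ chosen below. On a tangent vector $(\tau,\xi)$, the coordinate Hessian of $u_0$ is

$$(1+\lambda s^2)\|\xi\|^2+4\lambda s\tau\langle n,\xi\rangle+\lambda\tau^2\|n\|^2\ \ge\ (1-8\lambda s^2)\|\xi\|^2+\tfrac\lambda2\tau^2\|n\|^2.$$

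If $\lambda r^2$ is small, then $\|\nabla u_0\|\le3\|n\|$ on $B(x,4r)$. The correction $S$ in (6) is then at most $C_1\|n\|^2(\tau^2+\|\xi\|^2)$ in absolute value, with $C_1$ independent of $\lambda$. Fix $\lambda=2C_1+4$, and then take $r_0$ small. The Riemannian Hessian of $u_0$ has norm at most $1+Cr^2$ and is at least

$$(1-Cr^2)\|\xi\|^2+2\tau^2\|n\|^2.$$

By (5) and (6), the other two terms of $u$ contribute

$$2\varepsilon\tau\langle b',\xi\rangle+\varepsilon\tau^2\langle R(s)(p_1-b),n\rangle+\varepsilon^2\tau^2A''+O\big(\varepsilon(\|\xi\|^2+\tau^2\|n\|^2)\big).$$

The last implicit constant may depend on $b$ and $A$, but not on $\varepsilon$.

Put $\theta=1-2Cr^2$, and define $A$ by $A(0)=A'(0)=0$ and

$$A''=\theta^{-1}\|b'\|^2+\tfrac14\|R(s)(p_1-b)\|^2.$$

For sufficiently small $\varepsilon$, the Riemannian Hessian of $u$ is at least

$$\theta\big\|\xi+\varepsilon\tau b'/\theta\big\|^2+\tau^2\big\|n+\tfrac\varepsilon2R(s)(p_1-b)\big\|^2\ge0,$$

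and its norm is $1+O(r^2)$. The gradient at $x$ is $\varepsilon p_1$, which has norm at most $\ell$ for small $\varepsilon$. By (10),

$$\|\Delta_\gamma\|^2\ge\varepsilon^2\beta(\gamma)\|p\|_*^2,\qquad 0<D_\gamma=\varepsilon^2A(\ell)\le(1+Cr^2)\varepsilon^2\|p\|_*^2.$$

Dividing $u$ by $1+Cr^2$ gives the required $f$.

**Global extension.** Let $M$ be Hadamard with curvature bounded below, and put $\varrho=d(x,\cdot)$. Fix small $\delta,r>0$. By interpolating slowly in $\log\varrho$, choose $r_1<r$ and a smooth cutoff $\chi$ with values in $[0,1]$ such that

$$\chi=0\text{ on }[0,r_1],\qquad \chi=1\text{ on }[r,\infty),\qquad \varrho|\chi'|+\varrho^2|\chi''|\le\delta.$$

Choose smooth functions $\psi,\phi$ whose second derivatives lie in $[0,1]$ and vanish beyond $2r$. Require $\psi(\varrho)=\varrho^2/2$ on $[0,r]$, $\phi=0$ on $[0,r_1/4]$, and $\phi''=1$ on $[r_1/2,r]$. By Hessian comparison, $\psi(\varrho)$ and $\phi(\varrho)$ belong to $\mathcal F_{1+Cr^2}(M)$. Moreover, $\operatorname{Hess}\phi(\varrho)\succeq\frac12$ on the annulus $r_1\le\varrho\le r$.

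For $\ell<r_1/4$, take the local function $f$ above and set

$$\tilde f=(1-\chi(\varrho))f+\chi(\varrho)\psi(\varrho)+C_2\delta\,\phi(\varrho).$$

On the annulus, $f=O(\varrho^2)$ and $\operatorname{Grad}f=O(\varrho)$. The Hessian terms containing derivatives of $\chi$ are therefore $O(\delta)$. For a sufficiently large fixed $C_2$, the function $\tilde f$ is convex and belongs to $\mathcal F_{1+C(r^2+\delta)}(M)$. It agrees with $f$ near $\gamma$. Normalizing, with $r$ and $\delta$ small in terms of $\eta$, completes the proof. □

### C.5 Proof of Theorem 4.5

*Proof of (i).* In a flat region, every admissible $p$ is constant, so $\beta=2$.

At a point where the curvature is nonzero, choose a unit vector $e$ and a vector $p_1$ with $R(p_1,e)e\ne0$. For geodesics in direction $e$, the map $\ell^{-2}Q_\gamma(t)p_1$ converges uniformly to $tR(p_1,e)e$ as $\ell\to0$. The limiting quotient is $(1/2)^2/(1/12)=3$. If $M$ is not flat near $o$, such points occur arbitrarily close to $o$.

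Parts (ii) and (iii) use the following lemma.

**Lemma C.3.** *Suppose that, for some integer $\nu\ge0$, all unit-speed geodesics near $o$ and all parallel fields $w$ satisfy*

$$\|R^{(\nu+1)}(s)w\|\le C\sum_{i=0}^{\nu}\|R^{(i)}(s)w\|. \tag{11}$$

*Then $\beta(o)\le2\sum_{i=1}^{\nu+2}1/i$.*

*Proof.* Let $p=p_0+Q_\gamma p_1$, and let $P$ be its Taylor polynomial of degree $\nu+1$ at $t=0$. The nonconstant coefficients of $P$ are $\ell^{i+2}R^{(i)}(0)p_1/(i+1)!$ for $0\le i\le\nu$. By (11), Grönwall's inequality, and the equivalence of norms on polynomials of bounded degree,

$$\sup_t\|p-P\|\le C\ell^{\nu+3}\max_{i\le\nu}\|R^{(i)}(0)p_1\|\le C\ell\|P\|_*.$$

It therefore suffices to bound the quotient for polynomials of degree at most $\nu+1$.

The shifted Jacobi polynomials $P_i^{(1,0)}(2t-1)$ are orthogonal for the weight $1-t$. They have squared norm $1/(2i+2)$ and unweighted integral $1/(i+1)$. Expanding in this basis and applying Cauchy–Schwarz gives

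$$\Big\|\int_0^1P\Big\|^2\le\sum_{i=0}^{\nu+1}\frac2{i+1}\,\|P\|_*^2.\qquad\square$$

*Proof of (ii).* On a locally symmetric space, $R'(s)=0$. If all sectional curvatures at $o$ are nonzero, they have one sign. Near $o$, the operator $R(s)$ is then uniformly invertible on $e^\perp$, while $R'(s)e=0$. In both cases (11) holds with $\nu=0$, so $\beta(o)\le3$. Part (i) gives equality.

*Proof of (iii).* In an analytic frame, each $R^{(i)}(0)$ is an analytic matrix function on the unit tangent bundle. The ring of analytic germs at $(o,e)$ is Noetherian, so the module generated by the rows of all these matrices is finitely generated. Hence, for some $\nu$,

$$R^{(\nu+1)}=\sum_{i\le\nu}T_iR^{(i)}$$

near $(o,e)$, with analytic matrices $T_i$. Differentiating along the geodesic flow gives such a relation for every larger $\nu$. The unit sphere at $o$ is compact, so (11) holds near $o$ with a single $\nu$ and $C$. Lemma C.3 applies.

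*Proof of (iv).* Choose smooth nonnegative bumps $\kappa_i$ with disjoint supports in $(1,2)$ that shrink to $3/2$. Require that, on some interval $[a_i,a_i+\ell_i]$,

$$\kappa_i(a_i+t\ell_i)=(1-t+1/i)^{-2},\qquad 0\le t\le1.$$

For positive $\varepsilon_i$ decreasing fast enough, $\kappa=\pm\sum_i\varepsilon_i\kappa_i$ is smooth and as small as desired.

Solve $h''=-\kappa h$ with $h(0)=0$ and $h'(0)=1$. For small $\kappa$ we have $h'>0$. Thus $dr^2+h(r)^2d\vartheta^2$ is a smooth complete metric on the plane with curvature $\kappa(r)$.

Let $\gamma_i$ be the segment $[a_i,a_i+\ell_i]$ of a fixed radial ray, with unit normal $E$. The map $p(t)=(1-t+1/i)^{-1}E$ is admissible in Definition 4.2. It satisfies $\|\int_0^1p\|=\log(1+i)$ and $\|p\|_*^2\le\log(1+i)$. Hence $\beta(\gamma_i)\ge\log(1+i)\to\infty$. □

### C.6 Proof of Theorem 4.1

*Proof of (ii) and (iii).* The flat case is (1). Otherwise, rescale so that $K=1$.

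The curvature tensor is constant in parallel frames. With $R_n=R(\cdot,n)n$, the Jacobi equation gives

$$d\Phi_{se+n}(\tau e+\xi)=\tau\cos\big(\sqrt{R_n}\big)e+\frac{\sin\sqrt{R_n}}{\sqrt{R_n}}\,\xi,$$

where both operators are defined by power series in $R_n$. The curvature tensor has operator norm bounded by an absolute constant. So do the derivatives of the coordinate metric up to order three, for small $\|n\|$. Hence $r_0$ and $C$ in Lemma C.2 and Theorem 4.3 are absolute.

Part (ii) now follows from (3) and (4). Part (iii) follows from Theorems 4.4 and 4.5(ii).

*Proof of (i).* We first treat $\mathbb H^2\times\mathbb R^j$. By scaling, assume that $\mathbb H^2$ has curvature $-1$ and that $L=1$. All constants below are absolute.

The hyperbolic component of the gradient is bounded. To see this, restrict $f$ to a slice $\mathbb H^2\times\{z\}$, and take a geodesic of length $r_0$ orthogonal to the gradient $g$ of the restriction. By (3), (4) and $D_\gamma\le r_0^2/2$,

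$$r_0^4\|g\|^2/36\le C(1+\|g\|).$$

Thus $\|g\|\le C$.

Now let $\gamma$ be any geodesic of the product, and let $\ell_H$ be the length of its projection to $\mathbb H^2$. Let $E$ be a parallel unit field tangent to $\mathbb H^2$ and orthogonal to $\gamma$. We claim that

$$\langle\Delta_\gamma,E\rangle^2\le CD_\gamma. \tag{12}$$

- If $\ell_H=0$, then $\gamma$ and $E$ lie in a complete totally geodesic flat, and (1) applies.
- If $0<\ell_H\le r_0$, the gradient bound gives $\sup\|p_f\|\le C$. Apply Lemma C.2 with $\rho=r_0$ and $p=c\,p_f$, for a small absolute $c>0$. This gives $\|p_f\|_*^2\le CD_\gamma$. By (4),
$$\langle\Delta_\gamma,E\rangle^2+\ell_H^4\langle g,E\rangle^2\le CD_\gamma. \tag{13}$$
- If $\ell_H>r_0$, apply (13) to the first and last subsegments of projected length $r_0$. By Lemma C.1, their Bregman divergences are at most $D_\gamma$. It follows that $|\langle\operatorname{Grad}f,E\rangle|\le C\sqrt{D_\gamma}$ at both endpoints of $\gamma$.

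This proves (12).

For general $M$, choose a maximal flat through $\gamma$, with tangent space $\mathfrak a$. The restricted root decomposition (Helgason, 1978) is an orthogonal sum

$$T_xM=\mathfrak a\oplus\bigoplus_{\alpha>0}\mathfrak p_\alpha.$$

By the classification of root systems, there are at most $2m^2$ positive roots. For each unit $E\in\mathfrak p_\alpha$, the space $\mathfrak a\oplus\mathbb RE$ is a Lie triple system. It is tangent to a complete totally geodesic copy of $\mathbb H^2\times\mathbb R^{m-1}$, up to scale, in which $E$ is tangent to $\mathbb H^2$.

Restriction to a totally geodesic submanifold containing $\gamma$ preserves $\mathcal F_L$ and $D_\gamma$, and projects $\Delta_\gamma$ orthogonally. By (1), the $\mathfrak a$-component of $\Delta_\gamma$ has squared norm at most $2LD_\gamma$. By (12), with $E$ in the direction of the $\mathfrak p_\alpha$-component, that component has squared norm at most $CLD_\gamma$. Summing over $\alpha$ proves (i). □

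## D Deferred proofs for Section 5

### D.1 Proof of Corollary 5.1

On a bounded neighborhood of $\mathcal K$, the function $f$ belongs to some $\mathcal F_L$ and has bounded gradient. By Theorem 4.3, there are $\delta\in(0,\ell_0]$ and $C_f$ such that $\|\Delta_\gamma\|^2\le C_fD_\gamma$ for the geodesics in question of length at most $\delta$. In the case without tangency, compactness and the finiteness of $\beta$ on $\mathcal K$ provide the required uniform bound on $\beta(\gamma)$.

For a longer geodesic, apply this estimate to its final subsegment of length $\delta$, and apply Lemma C.1 to the rest. This gives

$$\|\Delta_\gamma\|\le\Big(\sqrt{C_f}+\sqrt{L\log(\ell_0/\delta)}\Big)\sqrt{D_\gamma}.\qquad\square$$

### D.2 Proof of Theorem 5.2

The Lyapunov argument is that of Park et al. (2026, Proposition 4.2), building on Suh & Ma (2025). We repeat it to check that ordinary convexity suffices.

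Write $g_k=\operatorname{Grad}f(x_k)$, $e_k=f(x_k)-f(x_\star)$ and $d_k=d(x_k,x_\star)$. The gradient $g_k$ is tangent to $\gamma_k$ at its final point, so every $L_{k+1}$ is finite by Corollary 5.1. Convexity, Toponogov's hinge comparison and Zhang & Sra (2016, Lemma 5) give

$$d_{k+1}^2\le d_k^2-2s_ke_k+\zeta(d_k)s_k^2\|g_k\|^2. \tag{14}$$

Define

$$V_k=s_{k+1}A_ke_k+\tfrac12s_k^2B_k\|g_k\|^2+\tfrac12d_{k+1}^2.$$

Since $s_1A_0\le s_0$, inequality (14) gives $V_0\le\bar R^2/2$.

Suppose that $V_k\le\bar R^2/2$. Then $\zeta(d_{k+1})\le\bar\zeta$. By (14) and the step rule,

$$V_{k+1}-V_k\le-s_{k+1}A_k(e_k-e_{k+1})+\tfrac12s_{k+1}^2\tilde B_{k+1}\|g_{k+1}\|^2-\tfrac12s_k^2B_k\|g_k\|^2. \tag{15}$$

After parallel transport, $e_k-e_{k+1}=s_k\langle g_{k+1},g_k\rangle+D_{\gamma_k}$.

If $L_{k+1}=0$, then $g_{k+1}=g_k$. The right side of (15) is then nonpositive, because $s_{k+1}\tilde B_{k+1}\le s_kA_k$.

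Otherwise, put $\sigma=s_kL_{k+1}$, $\mu=s_{k+1}L_{k+1}$ and $\tau=\mu\tilde B_{k+1}/A_k$. The right side of (15) equals $-s_{k+1}A_k/(2L_{k+1})$ times

$$(1-\tau)\|g_{k+1}\|^2-2(1-\sigma)\langle g_{k+1},g_k\rangle+\Big(1+\frac{B_k\sigma^2}{A_k\mu}\Big)\|g_k\|^2.$$

This quadratic form is nonnegative in both cases of the step rule:

- If $\sigma<1$, then $\tau\le\sigma$, so $1-\tau\ge(1-\sigma)^2$.
- If $\sigma\ge1$, then $1-\tau\ge A_k\mu/B_k$. The product of the diagonal coefficients is therefore at least $\sigma^2\ge(1-\sigma)^2$.

Hence $V_k\le\bar R^2/2$ for every $k$.

It follows that $d_k\le\bar R$. Since $B_k\ge rA_k\ge r$, every step has length at most $\bar R/\sqrt r$. Corollary 5.1 therefore gives $L_{k+1}\le\widehat L$ for all $k$. The step rule and induction yield

$$s_k\ge\min\{s_0/A_0,\ r/\widehat L\},\qquad k\ge1.$$

The claim follows from $s_{k+1}A_ke_k\le V_k\le\bar R^2/2$. □
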